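\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Consistency and Optimal Rates for Principal Stratum\\ Causal Effects without a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neoadjuvant trial records an early tumor response and a long-term outcome, and one would like to know the long-term effect of a new regimen among patients who would respond to it. Tan, Abberbock, Rastogi and Tang estimate this effect from a logistic model for the counterfactual response, and state consistency under a rank condition. We show that full rank is neither necessary nor sufficient, and give a theory that does not use it. Outside two explicit degenerate cases, at most six values of the effect are compatible with the observed distribution, and six can occur. Whenever the value is unique, a truncated version of their estimator converges at rate $n^{-1/(2m)}$ for an explicit integer $m$. We find its limit distribution and prove that the rate is locally minimax. The slowest rate over all identified distributions is exactly $n^{-1/12}$ for a covariate with three levels, $n^{-1/8}$ for four or five levels, and $n^{-1/6}$ for six or more. Four levels are necessary and sufficient for identification and root-$n$ estimation at almost every distribution. Extensions cover censored outcomes and continuous covariates.
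\end{abstract}

\section{Introduction}

In neoadjuvant breast cancer trials, pathological complete response (pCR) is known at surgery, years before survival can be assessed. The NSABP B-40 trial, for instance, found that bevacizumab raised the pCR rate \citep{bear}. A natural next question is how much it helps the patients who achieve pCR with it. Responders in the two arms are different populations, so the question must be posed within a principal stratum \citep{fr}, whose members cannot all be recognized in the control arm.

\citet{tan} answer it with a three-parameter logistic model for the chance that a control non-responder would respond to treatment. Each level of a baseline covariate supplies one equation, and the equations are fitted by least squares. Their main result, Theorem 3 of their paper, states that the fitted parameters and the causal estimate are consistent under a rank condition. It gives no rate or limit distribution.

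A rank condition is a local statement. It does not exclude a distant second solution, and such solutions occur in this model for every number of covariate levels. Full rank can also fail when the effect is identified. This happens in the control-arm design of the simulations of \citet{tan} when both slopes are set to zero.

Here we describe the solutions of the equations for every distribution in the model. We then prove consistency under the sole condition that the solution is unique, which is necessary for any estimator. We also obtain the rate, the limit distribution and a matching lower bound. Table~\ref{tab} summarizes how the results depend on the covariate.

\begin{table}[ht]
\centering
\caption{Identification and estimation of the principal stratum effect. Each rate in the last column is attained and cannot be improved.}
\label{tab}
\medskip
\begin{tabular}{ccc}
\toprule
Covariate levels & Identified and root-$n$ estimable & Slowest rate among\\
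 & at almost every distribution & identified distributions\\
\midrule
3 & no & $n^{-1/12}$\\
4 or 5 & yes & $n^{-1/8}$\\
6 or more & yes & $n^{-1/6}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{s:related} reviews earlier work, and Section~\ref{s:frame} sets up the model. Section~\ref{s:main} contains the results, the main one being Theorem~\ref{t:main}. Section~\ref{s:ex} gives two examples, and Section~\ref{s:disc} discusses what remains open. The longer proofs are in the appendices.

\section{Related Work}\label{s:related}

The counterfactual model comes from \citet{gilbert}, \citet{shepherd} and \citet{jemiai}, who fix the coefficient of the outcome and treat it as a sensitivity parameter. \citet{tan} propose to estimate that coefficient, and theirs is the closest work to ours. Our analysis follows the sensitivity curve of the earlier papers. Its closed form is a rewriting of the formula of \citet{plackett} for a $2\times2$ table with given margins and odds ratio.

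Other identification strategies rely on exclusion restrictions, principal ignorability or outcome models \citep{ding,jiang}. \citet{wumao} and \citet{shahn} use a variable that is excluded from the transition probabilities between potential outcomes. In our setting this amounts to fixing the covariate slope at zero, which makes the equations linear in two unknown probabilities. Without principal ignorability, \citet{wuant} show that several parametric models are only partially identified, and \citet{chen} derive sensitivity bounds. Identification has also been studied for logistic mixtures \citep{follmann} and, by counting zeros, for logistic regression with Berkson error \citep{shklyar}. None of these results describes the solution set of the equations of \citet{tan}.

For identified parametric models whose information matrix loses one rank, \citet{rotnitzky} obtain rates $n^{-1/(2m)}$, with different limits for odd and even $m$. \citet{dovonon} treat moment estimators with $m=2$, and \citet{yang} relate orders of contact to minimax rates. The passage from an order to a rate is therefore known in general, and our local reparametrization follows \citet{rotnitzky}. Those theories take identification and a finite order as hypotheses. What is new here is that, in the present model, uniqueness alone forces a finite order, together with the sharp bounds on that order and on the number of solutions. We also control the estimator over an unbounded parameter space.

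\section{The Principal Stratification Framework}\label{s:frame}

\subsection{Trial Setting}

Let $Z\in\{0,1\}$ be the assigned arm and $X\in\{0,\dots,K\}$, $K\ge2$, a baseline covariate. Write $S(z)$ and $Y(z)$ for the binary response and the binary long-term outcome under arm $z$. We observe $n$ independent copies of $(Z,X,S,Y)$, where $S=S(Z)$ and $Y=Y(Z)$. The target is
\[
\theta^*=\E\{Y(1)-Y(0)\mid S(1)=1\}.
\]

\subsection{The Model for the Counterfactual Response}

Put $\sigma=\logit^{-1}$ and $p_{xy}(\beta)=\sigma(\beta_0+\beta_1y+\beta_2x)$. The model says that, for some $\beta^*\in\R^3$,
\begin{equation}\label{model}
\Pr\{S(1)=1\mid S(0)=0,Y(0)=y,X=x\}=p_{xy}(\beta^*).
\end{equation}

\section{Main Results}\label{s:main}

\subsection{Standing Assumptions}

We assume throughout that $Z$ is independent of $X$ and the potential outcomes, that $S(0)\le S(1)$, that \eqref{model} holds, and that each of the $8(K+1)$ values of $(Z,X,S,Y)$ has positive probability. A \emph{law in the model} is a joint distribution with these properties.

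With $q_{zx}=\Pr\{S(z)=1\mid X=x\}$, the observed distribution determines
\begin{align*}
a_x&=\frac{q_{1x}-q_{0x}}{1-q_{0x}}, &
b_x&=\Pr\{Y(0)=1\mid S(0)=0,X=x\},\\
\omega_x&=\frac{\Pr\{X=x,S(0)=0,Y(0)=1\}}{\Pr\{S(1)=1\}}, &
\nu&=\E\{Y(1)\mid S(1)=1\}-\frac{\E\{S(0)Y(0)\}}{\Pr\{S(1)=1\}}.
\end{align*}
Here $a_x=\Pr\{S(1)=1\mid S(0)=0,X=x\}$ and $b_x$ lie in $(0,1)$, and $\omega_x>0$. Define
\begin{equation}\label{resid}
r_x(\beta)=a_x-(1-b_x)p_{x0}(\beta)-b_xp_{x1}(\beta),\qquad
\theta(\beta)=\nu-\sum_x\omega_xp_{x1}(\beta).
\end{equation}
The law of total probability gives $r(\beta^*)=0$ and $\theta(\beta^*)=\theta^*$.

\subsection{Identification of the Parameters and the Causal Effect}

Let $\cL\subset\R^{K+1}$ be the space of vectors that are affine in $x$. We identify $\beta$ with the pair $(\tau,\lambda)\in\R\times\cL$ given by $\tau=\beta_1/2$ and $\lambda_x=\beta_0+\tau+\beta_2x$. Set
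\begin{equation}\label{mu}
f_x(\tau)=\frac{(2a_x-1)\cosh\tau-(2b_x-1)\sinh\tau}{2\sqrt{a_x(1-a_x)}},\quad
h_x=\arsinh f_x,\quad \mu_x(\tau)=h_x(\tau)+h_x(0).
\end{equation}
Call $\tau\in\R$ a \emph{root} if $\mu(\tau)\in\cL$. Its \emph{order} is the least $m\ge1$ with $\mu^{(m)}(\tau)\notin\cL$, or $\infty$ if there is none. Roots and orders depend only on $(a,b)$.

\begin{lemma}\label{l:profile}
Let $\vartheta(\tau)=\nu-\sum_x\omega_x\sigma\{\mu_x(\tau)+\tau\}$.
\begin{itemize}
\item[(a)] $r_x(\beta)=0$ if and only if $\lambda_x=\mu_x(\tau)$. Thus solutions of $r(\beta)=0$ correspond one-to-one to roots.
\item[(b)] $|\mu_x'|<1$ and $\vartheta'<0$. The values of the causal effect compatible with the observed distribution are exactly the values of $\vartheta$ at the roots.
\item[(c)] At a solution, $\partial r/\partial\beta$ has rank three if and only if the root has order one.
\end{itemize}
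\end{lemma}

\begin{proof}
(a) Since $2\sigma(\lambda_x\pm\tau)-1=(\sinh\lambda_x\pm\sinh\tau)/(\cosh\lambda_x+\cosh\tau)$, the equation $r_x=0$ reads
\[
\sinh\lambda_x-(2a_x-1)\cosh\lambda_x=(2a_x-1)\cosh\tau-(2b_x-1)\sinh\tau .
\]
As $\tanh h_x(0)=2a_x-1$, this is $\sinh\{\lambda_x-h_x(0)\}=f_x(\tau)$.

(b) Put $D_x=-\partial r_x/\partial\lambda_x=(1-b_x)\sigma'(\lambda_x-\tau)+b_x\sigma'(\lambda_x+\tau)>0$. Implicit differentiation at $\lambda_x=\mu_x(\tau)$ gives
\begin{equation}\label{slope}
\mu_x'(\tau)=\{(1-b_x)\sigma'(\lambda_x-\tau)-b_x\sigma'(\lambda_x+\tau)\}/D_x\in(-1,1),
\end{equation}
so $\vartheta'<0$. Given any solution $\beta$, keep the law of $(Z,X,S(0),Y(0))$ and draw $S(1)$ using monotonicity and $p_{xy}(\beta)$. Then draw $Y(1)$ from its true conditional law given $(X,S(1))$. This law is in the model, has the same observed distribution, and has causal effect $\theta(\beta)=\vartheta(\tau)$.

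(c) The range of the Jacobian is $\operatorname{diag}(D_x)\{\cL+\R\mu'(\tau)\}$.
\end{proof}

In particular, $\theta^*$ is identified if and only if $\beta^*$ is, and this holds if and only if $\tau^*=\beta_1^*/2$ is the only root. We call a law \emph{degenerate} if either
\begin{itemize}
\item[(D1)] $(a_x,b_x)$ does not depend on $x$, or
\item[(D2)] $K=2$, $a_1=b_1=1/2$ and $a_0+a_2=b_0+b_2=1$.
\end{itemize}
We say that there is \emph{no solution at infinity} if $\liminf_{\|\beta\|\to\infty}\|r(\beta)\|>0$. Lemma~\ref{l:infty} gives an explicit sufficient condition for this. Finally, let
\[
M_2=6,\qquad M_3=M_4=4,\qquad M_K=3\quad(K\ge5).
\]

\begin{theorem}\label{t:id}
\begin{itemize}
\item[(a)] For a degenerate law, every real number is a root.
\item[(b)] For every other law, the orders of the roots sum to at most six, and each order is at most $M_K$.
\item[(c)] For each $K\ge2$, some law in the model has a unique root, of order $M_K$. For $K=2$, some law has six distinct roots.
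\item[(d)] Let $K\ge3$. For every $\beta^*$ and Lebesgue almost every $b$, the root is unique, its order is one, and there is no solution at infinity. For $K=2$, uniqueness fails on a nonempty open set of $(\beta^*,b)$.
\end{itemize}
\end{theorem}

Parts (a), (b) and (d) are proved in Appendix~\ref{a:id}, and part (c) in Appendix~\ref{a:sharp}. The proof of (b) produces an explicit nonzero polynomial in $e^{\beta_1}$, of degree at most eight, that vanishes at every root. Uniqueness can thus be decided by checking finitely many candidates.

\subsection{Estimation of the Parameters and the Causal Effect}

Following \citet{tan}, estimate $(a,b,\nu,\omega)$ by plugging in sample proportions. Their adjustment when $\widehat q_{1x}<\widehat q_{0x}$ is used with probability tending to zero, so it does not affect what follows. By the delta method, $(\widehat a,\widehat b,\widehat\nu,\widehat\omega)$ is jointly asymptotically normal at rate $\sqrt n$.

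Let $\widehat r$ be the plug-in version of $r$, and let $Q_n=\|\widehat r\|^2$. Choose any $T_n\to\infty$ with $T_n=o(\log n)$, and let $\widehat\beta$ satisfy
\begin{equation}\label{est}
|\widehat\beta_1|\le T_n,\qquad
Q_n(\widehat\beta)\le\inf_{|\beta_1|\le T_n}Q_n(\beta)+o_p(n^{-1}).
\end{equation}
Set $\widehat\theta=\widehat\nu-\sum_x\widehat\omega_xp_{x1}(\widehat\beta)$. The estimator of \citet{tan} corresponds to $T_n=\infty$. Neither version requires knowledge of the order.

\subsection{Consistency and Optimal Rates}

\begin{theorem}\label{t:main}
Let $P$ be a law in the model. If it has more than one root, no estimator of the causal effect is consistent at all laws with the same observed distribution as $P$. If it has exactly one root, the order $m$ of that root is at most $M_K$, and the following hold.
\begin{itemize}
\item[(a)] $\widehat\beta-\beta^*=O_p(n^{-1/(2m)})$ and $\widehat\theta-\theta^*=O_p(n^{-1/(2m)})$.
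\item[(b)] There is a centered normal variable $N$ with positive variance such that
\[
\sqrt n\,(\widehat\theta-\theta^*)^m\ \overset{d}{\longrightarrow}\
\begin{cases}N,&m\text{ odd},\\ \max(N,0),&m\text{ even}.\end{cases}
\]
\item[(c)] There are $c>0$ and laws $P_n$ in the model, with observed cell probabilities within $O(n^{-1/2})$ of those of $P$, such that for all large $n$ every estimator $\widetilde\theta$ satisfies
\[
\max_{P'\in\{P,P_n\}}P'\bigl\{|\widetilde\theta-\theta^*(P')|\ge c\,n^{-1/(2m)}\bigr\}\ge\tfrac14 .
\]
\end{itemize}
If in addition there is no solution at infinity, (a) and (b) also hold with $T_n=\infty$.
\end{theorem}

The proof is in Appendix~\ref{a:main}. Theorems~\ref{t:id} and \ref{t:main} together give Table~\ref{tab}. In particular, with the four tumor-size groups used for the B-40 trial, the original estimator is root-$n$ consistent and asymptotically normal for every $\beta^*$ and almost every $b$.

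An analyst knows neither the number of roots nor their orders. Test inversion, familiar from work on weak identification \citep{stock}, adapts to both. Let $\epsilon_n^2=\log\{16(K+1)/\alpha\}/(2n)$. Let $\mathcal C_n$ be the set of causal effects of all laws in the model whose observed cell probabilities are each within $\epsilon_n$ of the empirical ones.

\begin{corollary}\label{c:ci}
For every law in the model and every $n$, there is an event of probability at least $1-\alpha$ on which $\mathcal C_n$ contains $\vartheta(\tau)$ for every root $\tau$. Suppose that the law is not degenerate, has roots $\tau_j$ of orders $m_j$, and has no solution at infinity. Then, on the same event and for all large $n$, each point of $\mathcal C_n$ is within $C\epsilon_n^{1/m_j}$ of $\vartheta(\tau_j)$ for some $j$. The constant $C$ depends only on the law.
\end{corollary}

\subsection{Extension to Censored Outcomes}

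Suppose that $Y$ indicates survival past a time $t_0$. Let the event and censoring times be continuous and independent given $(Z,X,S)$, with a positive probability of being at risk at $t_0$ in each cell. The cellwise Kaplan--Meier estimates at $t_0$ are then asymptotically normal at rate $\sqrt n$ \citep{breslow}. They can replace the outcome proportions, and the proofs of Theorem~\ref{t:main}(a) and (b) are unchanged. Part (c) also persists. To see this, hold fixed the censoring law and the law of the event time given $(Z,X,S,Y)$. The censored data are then a fixed randomization of the complete data, which cannot increase total variation distance.

\subsection{Extension to a Continuous Covariate}

\citet{tan} leave continuous covariates for future work and suggest smoothing. For model \eqref{model}, neither smoothing nor grouping is needed. Let $X$ be any bounded real variable with at least six support points, and require positivity of the cells of $(Z,S,Y)$ conditionally on $X$. Define roots and orders as before, taking $\cL$ to be the almost surely affine functions of $X$.

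Write $\E_{n,z}$ for the sample mean in arm $z$, and put $S_\beta=S+(1-S)p_{XY}(\beta)$. Using indicator instruments as in \citet{dominguez}, let $\widehat\beta$ minimize
\[
\sup_u\bigl|\E_{n,1}\{S\,I(X\le u)\}-\E_{n,0}\{S_\beta\,I(X\le u)\}\bigr|
\]
over a fixed compact set containing $\beta^*$. Set $\widehat\theta=\{\E_{n,1}(SY)-\E_{n,0}(S_{\widehat\beta}Y)\}/\E_{n,1}(S)$.

\begin{theorem}\label{t:cont}
In this setting, if the root is unique then its order $m$ is at most three, and both $\widehat\beta-\beta^*$ and $\widehat\theta-\theta^*$ are $O_p(n^{-1/(2m)})$. The lower bound of Theorem~\ref{t:main}(c) holds, with observed laws at total variation distance $O(n^{-1/2})$. The order $m=3$ occurs for every such distribution of $X$.
\end{theorem}

Corollary~\ref{c:ci} and Theorem~\ref{t:cont} are proved in Appendix~\ref{a:main}.

\section{Examples}\label{s:ex}

Condition (b) of Theorem 3 in \citet{tan} is printed in terms of the Jacobian of the squared residuals $r_x^2$, which is zero at any solution. We read it as the condition in their Lemma 1, that $\partial r/\partial\beta$ has rank three.

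\subsection{Full Rank without Consistency}\label{s:ex1}

Take any $K\ge2$, $b_x=1/2$ and $\beta^*=(-1,2,1)\log2$. By \eqref{slope}, the first three entries of $\mu'(\tau^*)$ are $0$, $9/41$ and $5/13$. They are not in arithmetic progression, so $\tau^*=\log2$ has order one. Each $f_x$ is even, so $-\tau^*$ is also a root of order one. By Lemma~\ref{l:profile}, two laws of full rank share one observed distribution and have different causal effects. No estimator is consistent at both.

\subsection{Consistency without Full Rank}\label{s:ex2}

Let $K\ge3$ and let $b_x$ be affine and nonconstant, as in the simulation design $b=(0.70,0.65,0.60,0.55)$ of \citet{tan}. Take $\beta_1^*=\beta_2^*=0$, so that $a_x=a$ for all $x$. For $\tau\ne0$, the function $x\mapsto f_x(\tau)$ is affine and nonconstant. Since $\arsinh''$ has a single zero, $\arsinh$ agrees with an affine function at no more than three points. Hence $0$ is the only root. Direct differentiation gives
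\[
\mu_x'(0)=1-2b_x,\qquad \mu_x''(0)=4b_x(1-b_x)(2a-1),
\]
and $\mu_x'''(0)=4b_x(1-b_x)(1-2b_x)$ when $a=1/2$. The order is therefore two if $a\ne1/2$ and three if $a=1/2$. The estimator \eqref{est} is consistent, at the optimal rates $n^{-1/4}$ and $n^{-1/6}$ respectively.

\section{Discussion and Future Work}\label{s:disc}

In model \eqref{model}, consistency is governed by the number of roots and precision by their order. Having as many covariate levels as parameters makes the identified set finite in all nondegenerate cases. One further level is needed for point identification almost everywhere, and six levels give the same worst-case rate as a continuum.

The rates are local to each law, and their constants are not uniform over the model. The coverage in Corollary~\ref{c:ci} is uniform, but the set is conservative. Our results are theoretical, and we have not reanalyzed the B-40 data. For $K\ge3$, the largest number of distinct roots lies between two and six, and we have not determined it. The sharp constants use the logistic link and a linear covariate term, and their analogues for other links or for splines remain open.

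\appendix

\section{The Number and the Orders of the Roots}\label{a:id}

Call $f(\tau)=ue^\tau+we^{-\tau}$ \emph{admissible} if the constant $1+f^2-f'^2=1+4uw$ is positive. Formula \eqref{mu} is a bijection between pairs $(a_x,b_x)\in(0,1)^2$ and admissible functions. Indeed, $f_x(0)$ ranges bijectively over $\R$ as $a_x$ varies, and $f_x'(0)=(1-2b_x)\{1+f_x(0)^2\}^{1/2}$. Admissibility is preserved by a change of sign and by reflection or translation of $\tau$.

Write $u_x,w_x$ for the coefficients of $f_x$, and put $\xi_x=h_x'=\mu_x'$ and $z_x=\tanh h_x$. Both lie in $(-1,1)$. From $f_x''=f_x$ we obtain
\begin{equation}\label{ode}
\xi'=(1-\xi^2)z,\qquad z'=(1-z^2)\xi,\qquad \xi''=\xi(1-\xi^2)(1-3z^2).
\end{equation}
As $\tau\to\infty$, we have $\xi_x\to\sgn u_x$, and
\begin{equation}\label{asym}
h_x=\sgn(u_x)(\tau+\log|2u_x|)+o(1)\ \text{ if }u_x\ne0,\qquad h_x=o(1)\ \text{ if }u_x=0.
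\end{equation}
In the next two lemmas, $f_0,f_1,f_2$ are admissible, $G=h_0+h_2-2h_1$ and $\rho=e^{2\tau}$.

\begin{lemma}\label{l:const}
If $G$ is constant, then either $f_0=f_1=f_2$, or $f_1=0$ and $f_0=-f_2$.
\end{lemma}

\begin{proof}
We have $\xi_0+\xi_2=2\xi_1$. If $f_1=0$, then $\xi_0=-\xi_2$, so $z_0=-z_2$ by \eqref{ode}, and $f_0=-f_2$.

Otherwise, a reflection and a change of sign let us assume $u_1>0$. Letting $\tau\to\infty$ gives $u_0,u_2>0$. With $k_x=w_x/u_x$,
\[
\xi_x=\frac{\rho-k_x}{\sqrt{\Pi_x(\rho)}},\qquad \Pi_x(\rho)=(\rho+k_x)^2+\rho/u_x^2 .
\]
Each $\Pi_x$ is monic and has distinct zeros, its discriminant being $(1+4u_xw_x)/u_x^4>0$. Squaring $\xi_2=2\xi_1-\xi_0$ shows that $\xi_0\xi_1$ is rational in $\rho$. Thus $\Pi_0\Pi_1$ is a square, which forces $\Pi_0=\Pi_1$. Likewise $\Pi_2=\Pi_1$. It follows that $|k_0|=|k_1|=|k_2|$ and $k_0+k_2=2k_1$. So the $k_x$ coincide, and then so do the $u_x$.
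\end{proof}

\begin{lemma}\label{l:six}
If $G$ is not constant, then $G+G(0)$ has at most six real zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $G_+=h_0+h_2+2h_1$. If $G_+$ is constant, Lemma~\ref{l:const} applied to $f_0,-f_1,f_2$ gives $G=-4h_1$ with $f_1\ne0$. The zeros in question are then those of $f_1+f_1(0)$, and there are at most two. Assume from now on that $G_+$ is not constant.

\emph{Step 1: a polynomial of degree at most eight.} Put $c=|G(0)|$, $C=\cosh c$ and
\[
U=1+2f_1^2,\qquad V=1+f_0^2+f_2^2,\qquad W=f_0f_2 .
\]
These functions and the $f_x^2$ are linear combinations of $\rho^{-1},1,\rho$. We use these expressions to define them for all real $\rho\ne0$. Let $s_\pm$ be the zeros of $s^2-2Ws-V$, let $E(s)=s^2-2CUs+U^2+C^2-1$, and set
\[
R=E(s_+)E(s_-)=(U^2+C^2-1+V)^2+4(W-CU)\{CUV+W(U^2+C^2-1)\}.
\]
Then $\rho^4R$ is a polynomial of degree at most eight, and its coefficient of $\rho^8$ is
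\begin{equation}\label{lead}
16u_1^4\,(u_1^4-2Cu_0u_2u_1^2+u_0^2u_2^2).
\end{equation}
If $(s,U)=\pm(\cosh\psi,\cosh\phi)$, then
\begin{equation}\label{factor}
E(s)=\{\cosh(\psi+\phi)-C\}\{\cosh(\psi-\phi)-C\}.
\end{equation}
For $\rho>0$ we have $U=\cosh2h_1$, $s_+=\cosh(h_0+h_2)$ and $s_-=-\cosh(h_0-h_2)$. Hence $E(s_-)>0$ and
\[
R=2\sinh\frac{G+G(0)}2\,\sinh\frac{G-G(0)}2\,(\cosh G_+-C)\,E(s_-).
\]
None of these analytic factors vanishes identically, so $R$ is not identically zero.

\emph{Step 2: consequences of a seventh zero.} Suppose that $G+G(0)$ has at least seven zeros. Since $G-G(0)$ vanishes at $0$, these two functions have exactly seven zeros and one zero, respectively. The polynomial $\rho^4R$ has degree eight and no further zero. Thus \eqref{lead} is nonzero, $R$ has no zero with $\rho<0$, and $G_+$ never equals $\pm c$.

The supposition is unaffected by changing the signs of all the $f_x$ or by reflecting $\tau$. By the first symmetry we may assume $G_+>-c$ everywhere. The function $G-c$ has an odd number of zeros, so by the second symmetry we may assume $G>c$ for large $\tau$. For such $\tau$,
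\[
h_0+h_2-2|h_1|=\min(G,G_+)>-c .
\]
By \eqref{lead}, $u_1\ne0$. So \eqref{asym} forces $u_0,u_2>0$ and $\ell:=\log(u_0u_2/u_1^2)\ge-c$. Now \eqref{lead} equals $32u_1^6u_0u_2(\cosh\ell-C)$ and is nonzero, so $\ell>-c$.

\emph{Step 3: the negative axis.} On $\rho<0$, the function $f_x^2=u_x^2\rho+2u_xw_x+w_x^2/\rho$ has supremum $\min(0,4u_xw_x)>-1$, and it tends to $-\infty$ as $\rho\to-\infty$. Let $\rho_0<0$ be the smallest point at which one of the three functions $f_x^2$ equals $-1$. On $(-\infty,\rho_0]$ write $f_x^2=-\cosh^2g_x$, with $g_x\ge0$ continuous. At least one $g_x$ vanishes at $\rho_0$.

On this interval $U=-\cosh2g_1$. Since $W^2=f_0^2f_2^2$ and $u_0u_2>0$, we also have $W=-\cosh g_0\cosh g_2$. The zeros $s_\pm$ are therefore $-\cosh(g_0\pm g_2)$, and \eqref{factor} gives
\[
R=\prod_{\varepsilon,\varepsilon'\in\{-1,1\}}\{\cosh(g_0+\varepsilon g_2+2\varepsilon'g_1)-C\}.
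\]
As $R$ does not vanish here, none of
\[
\Lambda_1=g_0+g_2-2g_1,\qquad \Lambda_0=2g_1+g_2-g_0,\qquad \Lambda_2=2g_1+g_0-g_2
\]
takes the value $c$ or $-c$. As $\rho\to-\infty$, we have $g_x=\log|2u_x|+\frac12\log|\rho|+o(1)$, so $\Lambda_1\to\ell$ and $\Lambda_0,\Lambda_2\to\infty$. By continuity, $\Lambda_1>-c$ and $\Lambda_0,\Lambda_2>c$ at $\rho_0$. Adding these inequalities in pairs shows that $g_0,g_1,g_2$ are all positive at $\rho_0$, a contradiction.
\end{proof}

\begin{lemma}\label{l:order}
Let $x$ range over $L\ge4$ distinct real numbers, and let the $f_x$ be admissible and not all equal. If $\mu,\mu',\mu'',\mu'''$ are affine in $x$ at some $\tau$, then $\mu^{(4)}(\tau)$ is not affine in $x$, and $L\le5$.
\end{lemma}

\begin{proof}
Evaluate all functions at $\tau$. Suppose first that $\xi_x$ is not constant in $x$. Its values are then distinct, and $\xi_x'=A+B\xi_x$ for some $A,B$. By \eqref{ode}, $\xi_x-\xi_x''=\Phi(\xi_x)$, where
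\[
\Phi(s)=s^3+\frac{3s(A+Bs)^2}{1-s^2}.
\]
So $\Phi$ agrees with an affine function at four points of $(-1,1)$. This contradicts Rolle's theorem, because partial fractions give
\[
\Phi'''(s)=6+\frac{9(A+B)^2}{(1-s)^4}+\frac{9(A-B)^2}{(1+s)^4}>0 .
\]

Hence $\xi_x=\xi$ is constant, and $z_x=\xi_x'/(1-\xi^2)$ is affine in $x$. It is nonconstant, since $(\xi_x,z_x)$ determines $f_x$. As $\xi(1-\xi^2)(1-3z_x^2)$ is affine, we get $\xi=0$. Differentiating \eqref{ode} once more gives $\mu_x^{(4)}=z_x-3z_x^3$, which is not affine on four points.

Because $\xi=0$, we have $f_x(0)=\kappa f_x(\tau)$ with $\kappa=\cosh\tau$. Thus $\mu_x=\Psi(z_x)$, where
\[
\Psi(z)=\artanh z+\arsinh\frac{\kappa z}{\sqrt{1-z^2}} .
\]
If $\kappa=1$, then $\Psi'(z)=2/(1-z^2)$. If $\kappa>1$, then
\[
\Psi'(z)=\frac{\kappa^2-1}{s(\kappa-s)},\qquad s=\sqrt{1+(\kappa^2-1)z^2}.
\]
In either case $\Psi'$ takes each value at most four times. The $L$ points $(z_x,\Psi(z_x))$ are collinear, so the mean value theorem gives $L-1\le4$.
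\end{proof}

\begin{lemma}\label{l:infty}
Suppose that $a_x\notin\{b_x,1-b_x\}$ for all $x$. Suppose also that none of the four sequences
\[
\frac{a_x}{b_x},\qquad \frac{1-a_x}{1-b_x},\qquad \frac{a_x}{1-b_x},\qquad \frac{1-a_x}{b_x}
\]
has the form $\sigma(l_x)$ with $l\in\cL$. Then there is no solution at infinity.
\end{lemma}

\begin{proof}
Suppose that $\|\beta\|\to\infty$ and $r(\beta)\to0$ along a sequence, and pass to a subsequence on which every $p_{xy}$ converges. If $\tau$ were bounded, some $\lambda_x$ would be unbounded, forcing $a_x\in\{0,1\}$. So we may assume $\tau\to\infty$; the case $\tau\to-\infty$ exchanges $b_x$ and $1-b_x$.

For each $x$, either $p_{x0}\to0$ or $p_{x1}\to1$, and not both, since $a_x\ne b_x$. In the first case $p_{x1}\to a_x/b_x\in(0,1)$ and $\lambda_x/\tau\to-1$. In the second, $1-p_{x0}\to(1-a_x)/(1-b_x)\in(0,1)$ and $\lambda_x/\tau\to1$. The limit of $\lambda/\tau$ lies in $\cL$ and has at least three entries, all equal to $\pm1$, so it is constant. The same case thus holds for every $x$, and one of the first two sequences has the excluded form.
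\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:id}(a), (b) and (d)]
Let $F_x=\mu_{x-1}+\mu_{x+1}-2\mu_x$ for $1\le x\le K-1$. Roots are the common zeros of the $F_x$, and a root of order $m$ is a zero of each $F_x$ of multiplicity at least $m$. Each $F_x$ has the form $G+G(0)$ for a triple of consecutive levels.

(a) Condition (D1) says that all $f_x$ coincide. Condition (D2) says that $K=2$, $f_1=0$ and $f_0=-f_2$. In both cases all $F_x$ vanish identically.

(b) Suppose that every $F_x$ is constant. If $K=2$, the law is degenerate by Lemma~\ref{l:const}. If $K\ge3$, both alternatives of that lemma give $f_{x-1}+f_{x+1}=2f_x$, so $f_x$ is affine in $x$. Were it nonconstant in $x$, the second alternative would hold for every triple, giving $f_1=f_2=0$, a contradiction. So (D1) holds. A nondegenerate law therefore has a nonconstant $F_x$, and Lemma~\ref{l:six} bounds the sum of the orders by six. Lemma~\ref{l:order} gives the bound $M_K$ for $K\ge3$.

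(d) Fix $\beta^*$, so that $a_x$ is a function of $b_x$. Let $\beta$ be a second solution and put $\Delta_{xy}=p_{xy}(\beta)-p_{xy}(\beta^*)$. Since $|\mu_x'|<1$, the numbers $\Delta_{x0}$ and $\Delta_{x1}$ are nonzero and of opposite signs. Moreover, $b_x=\Delta_{x0}/(\Delta_{x0}-\Delta_{x1})$. Thus $b$ lies in a smooth image of an open subset of $\R^3$, which is a null set when $K\ge3$.

By \eqref{slope}, $\mu_x'(\tau^*)$ is a smooth function of $b_x$ alone with nonzero derivative. The same is true of the four ratios in Lemma~\ref{l:infty}. Since $\cL$ is a null set, almost every $b$ gives order one and satisfies the hypotheses of that lemma.

For $K=2$, the function $F_1$ of Section~\ref{s:ex1} has two simple zeros. They persist under small changes of $(\beta^*,b)$.
\end{proof}

\section{Proof of Consistency and Optimal Rates}\label{a:main}

In this appendix, $c,c'$ and $C$ are positive constants that may depend on the law.

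\begin{lemma}\label{l:global}
Suppose that the law is not degenerate, and let $\mathcal U$ be an open set containing all solutions of $r(\beta)=0$. Then $\|r(\beta)\|\ge ce^{-C|\tau|}$ outside $\mathcal U$. If there is no solution at infinity, then $\|r(\beta)\|\ge c$ outside $\mathcal U$.
\end{lemma}

\begin{proof}
The second claim follows from continuity and compactness. For the first, note that $|\mu_x(\tau)|\le|\mu_x(0)|+|\tau|$ and $\sigma'(s)\ge e^{-|s|}/4$. Hence $-\partial r_x/\partial\lambda_x\ge ce^{-2|\tau|}$ whenever $|\lambda_x-\mu_x(\tau)|\le1$. Since $r_x$ is monotone in $\lambda_x$,
\[
\|r(\beta)\|\ge ce^{-2|\tau|}\min\{1,\|\lambda-\mu(\tau)\|\}.
\]
For $\tau$ in a bounded interval and $\beta\notin\mathcal U$, the minimum is bounded away from zero by compactness.

For large $|\tau|$, choose a nonconstant $F_x$ and use $\|\lambda-\mu(\tau)\|\ge|F_x(\tau)|/4$. Put $s=e^{-\tau}$. Each $e^{h_j}=f_j+(1+f_j^2)^{1/2}$ extends meromorphically in $s$ to a neighborhood of $0$. Indeed, the square root equals $s^{-1}\{s^2+(u_j+w_js^2)^2\}^{1/2}$ if $u_j\ne0$, and $(1+w_j^2s^2)^{1/2}$ if $u_j=0$. So $e^{F_x}-1$ is meromorphic at $s=0$ and not identically zero. It follows that $|e^{F_x}-1|\ge e^{-C\tau}$ for large $\tau$, and hence that $\min(1,|F_x|)\ge e^{-C\tau}/2$. The case $\tau\to-\infty$ is symmetric.
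\end{proof}

Next, let $\beta^\circ$ be a solution whose root $\tau^\circ$ has finite order $m$. Let $D=\operatorname{diag}(D_x)$, evaluated at $\beta^\circ$, and let $v=\mu^{(m)}(\tau^\circ)/m!\notin\cL$. To each $\beta$ attach
\[
t=(\tau-\tau^\circ)^m,\qquad
l=\lambda-\sum_{j=0}^{m-1}\frac{\mu^{(j)}(\tau^\circ)}{j!}(\tau-\tau^\circ)^j\in\cL .
\]

\begin{lemma}\label{l:local}
As $\beta\to\beta^\circ$,
\begin{equation}\label{expand}
r(\beta)=D(tv-l)+o(|t|+\|l\|),\qquad \theta(\beta)=\vartheta(\tau)+O(|t|+\|l\|).
\end{equation}
In a neighborhood of $\beta^\circ$, we have $\|r(\beta)\|\ge c(|t|+\|l\|)\ge c'\|\beta-\beta^\circ\|^m$.
\end{lemma}

\begin{proof}
Taylor's theorem gives $\mu(\tau)-\lambda=tv-l+o(|t|)$. Applying the mean value theorem in $\lambda_x$ to \eqref{resid} gives \eqref{expand}. The linear map $(t,l)\mapsto D(tv-l)$ is injective on $\R\times\cL$, which gives the first inequality. The second follows from $\|\beta-\beta^\circ\|\le C(|t|^{1/m}+\|l\|)$.
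\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The claim about several roots follows from Lemma~\ref{l:profile}(b). If the root is unique, Theorem~\ref{t:id} shows that the law is not degenerate and that $m\le M_K$. We use Lemma~\ref{l:local} with $\beta^\circ=\beta^*$.

(a) The difference
\begin{equation}\label{noise}
\widehat r_x(\beta)-r_x(\beta)=\widehat a_x-a_x-(\widehat b_x-b_x)\{p_{x1}(\beta)-p_{x0}(\beta)\}
\end{equation}
is $O_p(n^{-1/2})$ uniformly over $\R^3$. For large $n$, the point $\beta^*$ is feasible in \eqref{est}, so $\|r(\widehat\beta)\|=O_p(n^{-1/2})$. Since $\sqrt n\,e^{-CT_n}\to\infty$, Lemma~\ref{l:global} gives $\widehat\beta\to\beta^*$ in probability. If there is no solution at infinity, its second claim does the same for $T_n=\infty$.

By Lemma~\ref{l:local}, the coordinates $(\widehat t,\widehat l)$ of $\widehat\beta$ are $O_p(n^{-1/2})$, and $\widehat\beta-\beta^*=O_p(n^{-1/(2m)})$. Also
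\begin{equation}\label{thetahat}
\widehat\theta=\vartheta(\widehat\tau)+O_p(n^{-1/2}),
\end{equation}
which gives the rate for $\widehat\theta$.

(b) Let $\zeta_n=\sqrt n\,\widehat r(\beta^*)$. It is asymptotically centered normal. Its limiting covariance is nonsingular: given the assignments, the covariates and the control-arm data, the $\widehat q_{1x}$ are independent nondegenerate binomial proportions, and each enters only its own coordinate.

By \eqref{expand} and \eqref{noise}, uniformly over $\beta$ for which $\sqrt n(t,l)$ lies in a bounded set,
\[
nQ_n(\beta)=\|\zeta_n+\sqrt n\,D(tv-l)\|^2+o_p(1).
\]
The pair $\sqrt n(t,l)$ ranges over $\R\times\cL$ for odd $m$, and over $[0,\infty)\times\cL$ for even $m$. On this convex set the quadratic on the right has a fixed positive definite Hessian. Its minimizer is $O_p(1)$, and so corresponds to a feasible $\beta$ with probability tending to one. By \eqref{est} and strong convexity, $\sqrt n(\widehat t,\widehat l)$ differs from this minimizer by $o_p(1)$.

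Let $\bar v\ne0$ be the component of $Dv$ orthogonal to $D\cL$, and put $N_n=-\bar v^T\zeta_n/\|\bar v\|^2$. Minimizing first over $l$ gives
\[
\sqrt n(\widehat\tau-\tau^*)^m=
\begin{cases}N_n+o_p(1),&m\text{ odd},\\ \max(N_n,0)+o_p(1),&m\text{ even}.\end{cases}
\]
For $m\ge2$, the remainder in \eqref{thetahat} is $o_p(n^{-1/(2m)})$. The claim follows, with $N$ the limit in distribution of $\vartheta'(\tau^*)^mN_n$.

For $m=1$, the minimizer is linear in $\zeta_n$, and $(t,l)$ is an invertible linear function of $\beta-\beta^*$. The delta method gives asymptotic normality of $\widehat\theta$. The treated outcomes enter $\widehat\theta$ only through their mean among responders. Given the remaining data, this mean has variance of exact order $1/n$, so the limiting variance is positive.

(c) Suppose that $m\ge2$, and take $\beta_n$ with $t=\delta n^{-1/2}$ and $l=0$, where $\delta>0$. Build $P_n$ from $\beta_n$ by the construction in the proof of Lemma~\ref{l:profile}(b). In the observed distribution only $q_{1x}$ changes, and it changes by $-(1-q_{0x})r_x(\beta_n)$. Since $q_{1x}\ge a_x$ and $1-q_{1x}=(1-q_{0x})(1-a_x)$, the chi-square divergence for one observation is at most
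\[
\E\frac{r_X(\beta_n)^2}{a_X(1-a_X)}\le\frac{C\delta^2}{n}.
\]
The quantities $\nu$ and $\omega$ change by $O(n^{-1/2})$. By \eqref{expand},
\[
\theta^*(P_n)-\theta^*(P)=\vartheta'(\tau^*)\,\delta^{1/m}n^{-1/(2m)}\{1+o(1)\}.
\]
For $m=1$, use the same construction with $\beta^*$, but replace $\pi_x=\Pr\{Y(1)=1\mid S(1)=1,X=x\}$ by $\pi_x+\delta n^{-1/2}\pi_x(1-\pi_x)$. The divergence is again at most $C\delta^2/n$, and the effect changes by a positive multiple of $\delta n^{-1/2}$.

We finish with Le Cam's two-point argument. Choose $\delta$ with $C\delta^2\le\log2$. The chi-square divergence between the $n$-sample laws is at most $(1+C\delta^2/n)^n-1\le1$, so their total variation distance is at most $1/2$. For small $c$ and large $n$, the two effects differ by at least $2cn^{-1/(2m)}$. The two error probabilities in (c) then sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ci}]
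By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all empirical cell frequencies are within $\epsilon_n$ of their true values. On this event Lemma~\ref{l:profile}(b) gives coverage. Any law contributing to $\mathcal C_n$ then has cell probabilities within $2\epsilon_n$ of the truth. As $(a,b,\nu,\omega)$ is locally Lipschitz in these probabilities, the parameter $\beta'$ of that law satisfies $\|r(\beta')\|\le C\epsilon_n$, and its effect is $\theta(\beta')+O(\epsilon_n)$. Apply Lemma~\ref{l:global}, and then Lemma~\ref{l:local} at each of the finitely many solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cont}]
Uniqueness implies that $(a_X,b_X)$ is not almost surely constant. If $m>3$, then $\mu,\mu',\mu'',\mu'''$ at $\tau^*$ are affine on a set of probability one. That set contains six points whose $f_x$ are not all equal, contradicting Lemma~\ref{l:order}. The example of Section~\ref{s:ex2} with $a=1/2$ does not use equal spacing, and it gives $m=3$.

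By \eqref{ode}, every derivative of $\mu_x$ is a polynomial in $(\xi_x,z_x)$ and so is bounded uniformly in $x$. Since $X$ is bounded, $a_x$, $1-a_x$ and $D_x$ are bounded away from zero. Thus \eqref{expand} holds in the essential supremum norm, with the sums in $\theta$ and $\vartheta$ replaced by integrals. Define
\[
\|g\|_*=\sup_u\bigl|\E\{(1-q_{0X})\,g_X\,I(X\le u)\}\bigr| .
\]
This is a norm on bounded functions modulo null sets, and it is dominated by the essential supremum norm. As $\R\times\cL$ is finite dimensional, the inequalities of Lemma~\ref{l:local} hold for $\|r(\beta)\|_*$. On the rest of the compact parameter set, $\|r(\beta)\|_*$ is bounded away from zero.

The population version of the objective is $\|r(\beta)\|_*$. The functions averaged in the objective are products of half-line indicators with members of a bounded class that is Lipschitz in $\beta$. They form a Donsker class \citep[Section 19.2]{vdv}, so the objective converges uniformly at rate $n^{-1/2}$. Hence $\|r(\widehat\beta)\|_*=O_p(n^{-1/2})$, which gives the rate for $\widehat\beta$. The rate for $\widehat\theta$ follows because $S_\beta$ is Lipschitz in $\beta$. The proof of Theorem~\ref{t:main}(c) applies as written, with sums over $x$ read as integrals.
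\end{proof}

\section{Construction of the Extremal Laws}\label{a:sharp}

We prove Theorem~\ref{t:id}(c). Section~\ref{s:ex2} covers $K\ge5$. Any family of admissible functions that has a root comes from a law in the model, so it suffices to construct such families.

We use translation. Given admissible $\tilde f_x$, put $\tilde h_x=\arsinh\tilde f_x$ and $f_x(\tau)=\tilde f_x(\tau+t_1)$. If $\tilde G$ is a linear combination of the $\tilde h_x$, the same combination of the $\mu_x$ equals $\tilde G(\tau+t_1)+\tilde G(t_1)$. Suppose that $\tilde G$ takes a value $2k>0$ and tends to $-\infty$ as its argument tends to $\infty$. We can then choose $t_1$ with $\tilde G(t_1)=-2k$, and the combination becomes
\begin{equation}\label{shift}
\tilde G(\tau+t_1)-2k .
\end{equation}

\paragraph{Four or five levels.}
For $K=3$, take $(z_x)=(-3,-1,1,3)/4$ and $j=3$. For $K=4$, take $(z_x)=(-2,-1,0,1,2)/4$ and $j=2$. Let $\tilde f_x(t)=z_x(1-z_x^2)^{-1/2}\cosh t$. Then $\mu_{K-x}=-\mu_x$, and a vector with this symmetry is affine exactly when $\mu_K=j\mu_{K-1}$. For $\tilde G=\tilde h_K-j\tilde h_{K-1}$,
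\[
\tilde G'(t)=j\sinh t\,\bigl\{(16+j^2\sinh^2t)^{-1/2}-(16+\sinh^2t)^{-1/2}\bigr\}.
\]
This derivative has the sign of $-t$, has a triple zero at $0$, and tends to $1-j<0$ as $t\to\infty$. Also $\tilde G(0)=\artanh(j/4)-j\artanh(1/4)>0$. Taking $2k=\tilde G(0)$ in \eqref{shift} gives a unique root, of order four.

\paragraph{Three levels.}
For $s\ge1$ close to $1$, let $\gamma_0,\gamma_1>0$ satisfy $\gamma_0^2=15s^2/4$ and $\gamma_1^2=1+14s^2/5$, so that $\gamma_1>\gamma_0$. Put
\[
\tilde f_0(t)=\gamma_0\cosh t+\gamma_1\sinh t,\qquad \tilde f_2(t)=\gamma_0\cosh t-\gamma_1\sinh t .
\]
Both are admissible, since $1+\gamma_0^2-\gamma_1^2=19s^2/20$. Write $\tilde h_0=H+J$ and $\tilde h_2=H-J$. Then
\[
\sinh H\cosh J=\gamma_0\cosh t,\qquad \cosh H\sinh J=\gamma_1\sinh t .
\]
So $H$ is positive, and $J$ is odd with a single, simple zero at $t=0$. By \eqref{asym}, $H$ is bounded and $J$ is unbounded.

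Let $\eta=(\sqrt3\,s/\gamma_1)\coth H$. The identity $\cosh^2t-\sinh^2t=1$ becomes
\[
(5\eta^2-4)\cosh^2J=s^2(15-14\eta^2).
\]
Hence $4/5<\eta^2<15/14$ and $\cosh J=s\chi(\eta)$, where $\chi(\eta)=\{(15-14\eta^2)/(5\eta^2-4)\}^{1/2}$. On this range $\chi'<0$, $\chi(1)=1$ and $20-19\eta>0$. Expanding gives
\[
\chi(\eta)^2-(20-19\eta)^2=\frac{95(1-\eta)^3(19\eta+17)}{5\eta^2-4}.
\]
Thus $\chi(\eta)-(20-19\eta)=(1-\eta)^3\varphi(\eta)$, with $\varphi$ positive and analytic.

For small $\varepsilon\ge0$, define constants $\Lambda,k>0$ by the identity in $H$
\[
s\{20+\varepsilon-(19+\varepsilon)\eta\}\sinh H=\Lambda\sinh(H-k).
\]
They exist because the left side is a linear combination of $\sinh H$ and $\cosh H$, equal to $20\sinh H-\sqrt{285}\cosh H$ at $(s,\varepsilon)=(1,0)$. Take $\tilde f_1(t)=(\gamma_0/\Lambda)\cosh t$ and $\tilde G=\tilde h_0+\tilde h_2-2\tilde h_1$. Then $\tilde G\to-\infty$, $\tilde G-2k=2(H-k-\tilde h_1)$, and
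\[
\Lambda\{\sinh\tilde h_1-\sinh(H-k)\}=s\,(1-\eta)\{(1-\eta)^2\varphi(\eta)-\varepsilon\}\sinh H .
\]
The zeros of $\tilde G-2k$ are therefore those of the right side, with the same multiplicities.

For $(s,\varepsilon)=(1,0)$, the relation $\chi(\eta)=\cosh J$ shows that $1-\eta$ vanishes only at $t=0$, and to order two. By \eqref{shift} we obtain a unique root, of order six.

Finally, fix $s>1$ close to $1$, and then take $\varepsilon>0$ small. The right side vanishes at three values of $\eta$ near $1$, each with $s\chi(\eta)>1$. Since $J$ is odd and unbounded, each of these values is attained at two points $\pm t\ne0$. By \eqref{shift} we obtain six distinct roots. \qed

\end{document}
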